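# Loss-Independent Lower Bounds for Tilted Sparse Additive Models in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilted sparse additive models (T-SpAM; Wang et al., 2023) combine a tilted empirical risk with an $\ell_{2,1}$ penalty on kernel coefficients. For a fixed number $p$ of variables, their best known squared error rate is $n^{-1/2}$. We ask what any tilt, or any other loss, can achieve with this penalty when $n^{1+c}\le p\le e^{\sqrt n}$. We assume uniform inputs, independent noise, and a centered kernel with $W^{2,2}$ functions and comparable consecutive eigenvalues. The loss may be any function of the residual vector that is bounded below.

Under smooth noise, global minimizers at any penalty level have worst-case squared error of order at least $(\log p/n)^{1/3}$, even with one active variable. A fixed negative tilt attains this order under Gaussian noise. For noise density proportional to $(1-u^2)^{b-1}$ with $0<b<2$, smooth kernels and polynomial $p$, the best exponent over all losses is $2/(4+b)$. A diverging positive tilt attains it. No noise law, including zero noise, permits a worst-case error of smaller order than $(\log p/n)^{1/2}$.

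## 1. Introduction

Additive models represent a function of $p$ variables as $f(x)=\sum_jf_j(x_j)$, which avoids the curse of dimensionality (Stone, 1985). When few variables matter, a group penalty can select them. One line of work expands each component in kernel sections and penalizes the Euclidean norm of its coefficients. It keeps this penalty and changes the loss: the hinge loss in Chen et al. (2017), a modal loss in Chen et al. (2020), and the tilted risk of Li et al. (2021) in Wang et al. (2023).

The last method, T-SpAM, has a tilt $t$ that can be matched to the noise. Its strongest approximation guarantee is a squared error of $O(n^{-1/2})$ for symmetric noise and a $C^\infty$ kernel (Wang et al., 2023, Corollary 3.10). The constant in that proof grows at least linearly in $p$. This leaves open how much of the rate survives when $p>n$, and how much a better tilt or a different loss could recover.

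This paper makes three contributions.

- *A lower bound for every loss.* For $Cn\le p\le e^{\sqrt n}$, we construct one target on which the penalized estimator is inaccurate, whatever the loss and penalty level (Theorem 3.4). The loss need not be convex, continuous, or a sum over observations. It may be designed with knowledge of the noise law.
- *Optimality of negative tilts.* For Gaussian noise, and for smooth bounded symmetric noise, a suitable fixed negative tilt matches the lower bound up to constants. The match includes the dependence on sparsity and $\log p$ (Corollary 3.7).
- *Optimality of positive tilts.* For a family of noise laws with sharp edges, faster rates are possible. For smooth kernels and polynomial $p$, a diverging positive tilt attains the best exponent available to any loss (Corollary 3.9).

All results concern global minimizers, uniform inputs and independent noise. Table 1 gives the exponents. The same proofs cover the reproducing kernel Hilbert space (RKHS) norm penalty.

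*Table 1.* The best worst-case squared error over all losses is $n^{-\beta+o(1)}$. The table gives $\beta$ for a smooth kernel without spectral gaps, fixed sparsity, and $p=\lceil n^\rho\rceil$ with $\rho>1$.

| Noise | T-SpAM penalty | RKHS norm penalty | Attained by |
|---|---|---|---|
| Gaussian | $1/3$ | $1/2$ | fixed $t<0$ |
| density $\propto(1-u^2)^{b-1}$, $0<b<2$ | $2/(4+b)$ | $2/(2+b)$ | $t\to+\infty$ |
| uniform ($b=1$) | $2/5$ | $2/3$ | $t\to+\infty$ |
| random sign ($b=0$) | $1/2$ | $1$ | $t\to+\infty$ |

**Related works:** Koltchinskii & Yuan (2010) and Raskutti et al. (2012) penalize both the empirical norm and the RKHS norm of each component. With $s$ active variables, Gaussian noise and eigenvalues of order $k^{-2m}$, this attains $s\log p/n+sn^{-2m/(2m+1)}$ (Raskutti et al., 2012, Corollary 2). Our lower bounds are therefore polynomially larger than the minimax rate, and cannot follow from a minimax argument. Yuan & Zhou (2016) obtain $(\log p/n)^{1/2}$ as a minimax rate over an $\ell_1$ ball of components, where many variables may be active.

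The closest lower bounds for specific estimators fix the squared loss. Bellec (2018) treats seminorm penalties, Zhang et al. (2017) treat separable penalties, and Celentano & Montanari (2022) treat convex penalties. Bean et al. (2013) optimize over convex separable losses in unpenalized linear regression. Here the penalty is fixed and the loss is unrestricted.

Our proof uses the quotient property from compressed sensing (Wojtaszczyk, 2010). Lemma B.1 adapts the random polytope inclusions of Litvak et al. (2005) and Guédon et al. (2019), using the block decomposition of Montgomery-Smith (1990). Lemma B.3 integrates a gradient along a random path, as in the Maurey–Pisier argument (Pisier, 1986). The new step is to combine these tools to compare two fits under an unknown loss. In finite dimension, steep losses are known to exploit sharp noise edges (Kao et al., 2024; Yi & Neykov, 2024).

## 2. Sparse Additive Models with an Arbitrary Loss

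We observe $y_i=f^*(x_i)+\epsilon_i$ for $i\le n$. The inputs are independent and uniform on $[0,1]^p$. The errors are independent copies of $\epsilon$, independent of the inputs.

Let $K$ be a kernel on $[0,1]$ with RKHS $\mathcal H$ and norm $\|\cdot\|_K$. The norm $\|\cdot\|$ is that of $L^2$ under the uniform distribution. The class $\mathcal F_s$ consists of additive functions with at most $s$ nonzero components, each satisfying $\|f_j\|_K\le1$. We write $f(\mathbf x)=(f(x_i))_{i\le n}$, and $g(\mathbf x_j)=(g(x_{ij}))_{i\le n}$ for univariate $g$.

**Definition 2.1.** For $\omega\in\{0,1\}$, the penalty is $N(f)=\sum_jN_j(f_j)$, where
$$
N_j(g)=\begin{cases}\inf\{\sqrt n\,\|\alpha\|_2:\ g=\sum_i\alpha_iK(x_{ij},\cdot)\},&\omega=1,\\ \|g\|_K,&\omega=0.\end{cases}
$$
The infimum of the empty set is $+\infty$.

**Definition 2.2.** A *loss* is a deterministic function $F:\mathbb R^n\to(-\infty,+\infty]$ that is bounded below and not identically $+\infty$. For $\lambda>0$, we consider
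$$
\hat f\in\operatorname*{arg\,min}_{f=\sum_jf_j,\ f_j\in\mathcal H}\ \{F(\mathbf y-f(\mathbf x))+\lambda N(f)\}.\tag{1}
$$
The tilted squared loss is $F_t(r)=t^{-1}\log(n^{-1}\sum_ie^{tr_i^2})$.

*Remark 2.3.* With $F=F_t$ and $\omega=1$, problem (1) is T-SpAM with unit weights and a rescaled $\lambda$. The case $\omega=0$ is the multiple kernel learning penalty (Bach, 2008). The random feature version of T-SpAM uses this second kind of penalty, for an approximating kernel. We do not analyze that approximation.

We measure error by
$$
d(f)^2=\mathbb E_X\min\{(f(X)-f^*(X))^2,1\}\le\|f-f^*\|^2 .
$$
Wang et al. (2023) use the projection $\mathcal P$ onto $[-M,M]$. If $\|f^*\|_\infty\le M-1$, then $d(f)\le\|\mathcal P(f)-f^*\|\le2M\,d(f)$, so the two criteria are equivalent.

The best achievable risk is
$$
\mathcal R_\omega=\inf_{F,\lambda,\hat f}\ \sup_{f^*\in\mathcal F_s}\mathbb E\,d(\hat f)^2,
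$$
where $\hat f$ ranges over measurable choices of a minimizer in (1). Restricting $F$ to tilted losses defines $\mathcal R_\omega^{\rm tilt}\ge\mathcal R_\omega$.

## 3. Theoretical Analysis

We state the lower bound and then two matching upper bounds. The proofs are in **Appendixes B–E**.

### 3.1. A Lower Bound for Every Loss

**Assumption 3.1.** (Kernel) The kernel is continuous and $K(x,x)\le1$. The space $\mathcal H$ is infinite-dimensional, its functions have mean zero, and it embeds continuously in the Sobolev space $W^{m,2}[0,1]$ for an integer $m\ge2$.

Centering is the usual identifiability convention. Let $\kappa_1\ge\kappa_2\ge\dots>0$ be the eigenvalues of $K$, with $L^2$-orthonormal eigenfunctions $\phi_k$. We call $K$ *smooth* if the assumption holds for every $m$. It has *no spectral gaps* if $\inf_k\kappa_{k+1}/\kappa_k>0$. For example, $\sum_{l\ge1}2^{-l}\cos2\pi l(x-x')$ has both properties. Periodic spline kernels have no spectral gaps.

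**Assumption 3.2.** (Smooth noise) The noise has a density $q$ such that $q^{1/4}$ is locally absolutely continuous with derivative in $L^4(\mathbb R)$.

Examples are Gaussian laws, finite Gaussian mixtures, Student laws, and the density proportional to $(1-u^2)_+^4$.

**Assumption 3.3.** (Noise of order $b$) For some $b\in[0,2]$ and $J<\infty$, the squared Hellinger distance between the laws of $\epsilon$ and $\epsilon+u$ is at most $J^2|u|^b$ for all $u\ne0$.

Every noise law, including $\epsilon=0$, satisfies this assumption with $b=0$.

**Theorem 3.4.** *Suppose that Assumption 3.1 and one of the two noise assumptions hold. Set*
$$
a=2\ \text{ under Assumption 3.2},\qquad a=1+\frac b2\Big(1-\frac1{2m}\Big)\ \text{ under Assumption 3.3}.
$$
*There are constants $c,C_0,n_0>0$, depending only on the kernel, the noise law and the parameters of these assumptions, with the following property. Let $n\ge n_0$, $C_0n\le p\le e^{\sqrt n}$ and $1\le s\le n$. Choose $k$ and $f^*$ so that*
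$$
\kappa_k\le c\Big(\frac{\log(p/n)}n\Big)^{1/(a+\omega)},\qquad f^*(x)=\sqrt{\kappa_k}\sum_{j\le s}\phi_k(x_j).
$$
*Then $f^*\in\mathcal F_s$. For each loss $F$ and each $\lambda>0$, with probability at least $1-\exp(-n^{1/12})$, every minimizer of (1) satisfies*
$$
\|\hat f_j-f_j^*\|>\tfrac12\|f_j^*\|\quad\text{for all }j\le s,\qquad d(\hat f)^2\ge c\min\{1,s\kappa_k\}.
$$

The target varies with $n$, but it does not depend on $F$ or $\lambda$. The case $b=0$ gives a limit that holds for all noise laws.

**Corollary 3.5.** *Suppose that Assumption 3.1 holds and $K$ has no spectral gaps. For every noise law, all large $n$, $C_0n\le p\le e^{\sqrt n}$ and $s\ge1$,*
$$
\mathcal R_1\gtrsim\big(\log(p/n)/n\big)^{1/2}.
$$

### 3.2. Matching Bounds under Specific Noise Distributions

The first upper bound replaces the polynomial dependence on $p$ by a logarithm.

**Theorem 3.6.** *Suppose that Assumption 3.1 holds. Fix $t<0$ such that, for some $c_t>0$,*
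$$
\mathbb Ee^{t\epsilon^2}-\mathbb Ee^{t(\epsilon-u)^2}\ge c_t\min\{u^2,1\}\qquad\text{for all }u\in\mathbb R.\tag{2}
$$
*Let $p\ge n\ge3$, $F=F_t$ and $\lambda=C_\lambda\sqrt{\log p/n}$, where $C_\lambda$ is a sufficiently large constant. For each $f^*\in\mathcal F_s$, with probability at least $1-2/p$, every minimizer of (1) satisfies*
$$
d(\hat f)^2\le Cs\,(\log p/n)^{1/(2+\omega)}.
$$

Condition (2) holds for centered Gaussian noise and every $t<0$. It also holds for symmetric noise in $[-1,1]$ when $-1/2<t<0$ (Appendix E).

**Corollary 3.7.** *Suppose that Assumptions 3.1 and 3.2 hold, $K$ has no spectral gaps, and (2) holds for some $t<0$. Fix $\rho>1$. For all large $n$, $n^\rho\le p\le e^{\sqrt n}$ and $1\le s\le n$,*
$$
\mathcal R_\omega\asymp\mathcal R_\omega^{\rm tilt}\asymp\min\Big\{1,\ s\Big(\frac{\log p}n\Big)^{1/(2+\omega)}\Big\}.
$$

For fixed $s$, the density proportional to $(1-u^2)_+^4$ also meets the boundedness and symmetry assumptions of Wang et al. (2023, Corollary 3.10). Their exponent $1/2$ therefore cannot be extended uniformly over $\mathcal F_s$ to this range of $p$. The correct exponent is $1/3$, and no change of loss improves it.

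We next consider noise with substantial mass near the ends of its support.

**Theorem 3.8.** *Let $K$ be smooth. Suppose that $\epsilon$ is symmetric, $|\epsilon|\le1$, and for some $b\in[0,2]$ and $c_b>0$,*
$$
\mathbb P(|\epsilon|\ge1-u)\ge c_bu^b\qquad(0<u\le1).\tag{3}
$$
*Fix $s$, $\rho\ge1$ and $0<\delta<1/48$. Let $n\le p\le n^\rho$, and set*
$$
h=n^{8\delta-1/(2+b+2\omega)},\qquad t=\frac1h,\qquad\lambda=C_\lambda\sqrt{\frac{\log p}{nh^b}},
$$
*where $C_\lambda$ is a sufficiently large constant. For all large $n$ and each $f^*\in\mathcal F_s$, with probability at least $1-4/n$, every minimizer of (1) with $F=F_t$ satisfies $\|\hat f-f^*\|\le h$.*

**Corollary 3.9.** *Let $K$ be smooth with no spectral gaps. Fix $s\ge1$ and $\rho>1$, and let $p=\lceil n^\rho\rceil$. Let $\epsilon$ have density proportional to $(1-u^2)^{b-1}$ on $(-1,1)$ with $0<b<2$, or let it be a uniform random sign and set $b=0$. Then both $\mathcal R_\omega$ and $\mathcal R_\omega^{\rm tilt}$ equal*
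$$
n^{-2/(2+b+2\omega)+o(1)}.
$$

## 4. Extensions: Data-Driven Tuning, Weights and Intercepts

*Remark 4.1.* By a union bound, Theorem 3.4 holds simultaneously for any deterministic list of at most $\exp(n^{1/12}/2)$ pairs $(F,\lambda)$, with probability at least $1-\exp(-n^{1/12}/2)$. Selecting the tilt and penalty from such a grid does not avoid the bound, even if the selection uses $f^*$.

*Remark 4.2.* The hierarchical tilted squared losses of Wang et al. (2023, Section 4), with groups fixed in advance, are losses in the sense of Definition 2.2. An unpenalized intercept is covered by replacing $F(r)$ with $\inf_cF(r-c\mathbf 1)$. The intercept cancels in Step 4 of the proof.

*Remark 4.3.* For a penalty $\sum_j\tau_jN_j(f_j)$ with deterministic positive weights, place the target on the $s$ variables with the largest weights. When treating variable $j$ in the proof, divide the objective by $\lambda\tau_j$. Every irrelevant variable then has weight at most one, so the same proof applies.

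## 5. Conclusion

With sufficiently many irrelevant variables, the coefficient penalty limits the accuracy of every residual loss. For the noise laws and kernels in Corollaries 3.7 and 3.9, tilted losses already reach this limit. A better exponent requires a change beyond the loss, such as a second penalty or data-dependent weights.

We have not treated local minimizers, and the lower bound does not cover $p<C_0n$. The exact rate under input-dependent zero-mode noise also remains open, although our Gaussian lower bound applies to that class.

# Appendix

## A. Notations and Standard Facts

Constants $c,C$ may change between lines. They never depend on $n$, $p$, or, in Appendix B, on $s,k,F,\lambda$. The empirical $L^2$ norm is $\|\cdot\|_n$. For both penalties,
$$
\|g\|_\infty\le\|g\|_K\le N_j(g),
$$
because $\|\sum_i\alpha_iK(x_{ij},\cdot)\|_K\le\|\alpha\|_1$. Independence and centering give $\|f\|^2=\sum_j\|f_j\|^2$.

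We use the inequalities of Hoeffding, McDiarmid and Paley–Zygmund, symmetrization and contraction (Ledoux & Talagrand, 1991), and three further facts.

- **(A1)** The Gagliardo–Nirenberg inequality and Assumption 3.1 give $\|u\|_\infty\le C\|u\|^{1-1/(2m)}\|u\|_K^{1/(2m)}$ for $u\in\mathcal H$.
- **(A2)** For $0<\xi\le1$, the unit ball of $W^{2,2}[0,1]$ has a sup-norm $\xi$-net of log-cardinality at most $C\xi^{-1/2}$ (Birman & Solomyak, 1967).
- **(A3)** Consider any distribution on $\mathbb R^n$. With probability at least $1-\delta$, an independent sample of size at least $C\vartheta^{-1}(n\log(2/\vartheta)+\log(2/\delta))$ meets every halfspace of probability at least $\vartheta$ (Blumer et al., 1989).

## B. Proof of Theorem 3.4

**Proof sketch:** The irrelevant variables can reproduce any vector of fitted values at a controlled cost (Lemma B.1). After we minimize over them, every loss becomes a Lipschitz function of the residual. This function does not depend on the column $\mathbf x_j$. Adding a centered function of $\mathbf x_j$ to the residual therefore changes it much less than the Lipschitz bound suggests (Lemmas B.2 and B.3). Fitting the true component then costs more in penalty than it saves.

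Throughout this appendix, let
$$
L=\log(p/n),\qquad\mu=\sqrt{L/n},\qquad|z|_L=\max\{\|z\|_\infty,\ \|z\|_2/\sqrt L\}.
$$
We take $C_0\ge e$. Then $1\le L\le\sqrt n$, so $|z|_L\le\|z\|_2$ and $|z|_L\le\|z\|_\infty/\mu$.

**Lemma B.1.** *With probability at least $1-e^{-n}$ over the columns $j>s$, every $z\in\mathbb R^n$ can be written as $z=\sum_{j>s}g_j(\mathbf x_j)$ with $\sum_{j>s}N_j(g_j)\le C_1|z|_L$.*

*Proof.* Split the observations into two sets, each of size at least $n/3$. For either set $I$ and each $j>s$, define
$$
g_{j,I}=\frac1{|I|}\sum_{i\in I}\operatorname{sign}(\phi_1(x_{ij}))K(x_{ij},\cdot),\qquad V_{j,I}=g_{j,I}(\mathbf x_j)\in\mathbb R^n.
$$
Then $N_j(g_{j,I})\le2$ and $\|g_{j,I}\|_\infty\le1$. Also,
$$
\langle g_{j,I},\phi_1\rangle=\kappa_1|I|^{-1}\sum_{i\in I}|\phi_1(x_{ij})|.
$$
For large $n$, the law of large numbers gives $\|g_{j,I}\|\ge\sigma_0:=\kappa_1\|\phi_1\|_{L^1}/2$ with probability at least $1/2$. Set $c_0=\sigma_0^4/96$ and $A=2\log(1/c_0)$.

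Fix $v\ne0$, and let $|v|_*$ be its dual norm with respect to $|\cdot|_L$. For one of the two sets $I$, there is a vector $z$ supported on $I^c$ with $|z|_L\le1$ and $\langle v,z\rangle\ge|v|_*/2$. Partition $I^c$ greedily into at most $L/A+1$ blocks $Q$, each with $\|z_Q\|_2^2\le A+1$. By Cauchy–Schwarz,
$$
\sum_Q\|v_Q\|_2\ge\frac{|v|_*}{2\sqrt{A+1}}.
$$

Condition on values of $(x_{ij})_{i\in I}$ for which $\|g_{j,I}\|\ge\sigma_0$. Let $T,T'$ be conditionally independent copies of $\langle v,V_{j,I}\rangle$. The terms indexed by $I$ cancel in $T-T'$. What remains is a sum of independent symmetric block sums $S_Q$ with
$$
\mathbb ES_Q^2\ge2\sigma_0^2\|v_Q\|_2^2,\qquad\mathbb ES_Q^4\le48\|v_Q\|_2^4.
$$
Paley–Zygmund and symmetry give $\mathbb P(S_Q\ge\sigma_0\|v_Q\|_2)\ge c_0$. With $c_1=\sigma_0/(4\sqrt{A+1})$, it follows that
$$
\mathbb P(T-T'\ge2c_1|v|_*)\ge c_0^{L/A+1}=c_0\sqrt{n/p}.
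$$
Now remove the conditioning. One of the two halfspaces $\{w:\pm\langle v,w\rangle\ge c_1|v|_*\}$ has probability at least $\vartheta=(c_0/4)\sqrt{n/p}$ under the law of $V_{j,I}$.

For each $I$, the vectors $V_{j,I}$ with $j>s$ are i.i.d., and there are at least $p/2$ of them. If $C_0$ is large, (A3) applies to both samples with $\delta=e^{-n}/2$. On the resulting event,
$$
\max_{j,I}|\langle v,V_{j,I}\rangle|\ge c_1|v|_*\qquad\text{for all }v.
$$
By separation, the absolutely convex hull of the $V_{j,I}$ contains $\{z:|z|_L\le c_1\}$. The claim follows with $C_1=2/c_1$. ∎

**Lemma B.2.** *Let $U$ be independent of $\epsilon$, with $\mathbb EU=0$, $\mathbb EU^2\le\sigma^2$ and $|U|\le B$. For every $\theta\in[0,1]$,*
$$
\big\|\mathbb E[U\mid\epsilon+\theta U]\big\|_{L^2}\le\begin{cases}C(\sigma^2+\sigma B^2)&\text{under Assumption 3.2},\\ C\sigma B^{b/2}&\text{under Assumption 3.3}.\end{cases}
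$$

*Proof.* By duality, it suffices to bound $\mathbb E[Uw(\epsilon+\theta U)]$ for bounded measurable $w$ with $\mathbb Ew(\epsilon+\theta U)^2\le1$. Define
$$
W(u)=\mathbb Ew(\epsilon+\theta u),\qquad\nu(u)^2=\mathbb Ew(\epsilon+\theta u)^2.
$$
Then $\mathbb E\nu(U)^2\le1$. If $U'$ is an independent copy of $U$, centering gives
$$
\mathbb E[Uw(\epsilon+\theta U)]=\mathbb E[U(W(U)-W(U'))].\tag{4}
$$

Under Assumption 3.3, factor the difference of two densities into the difference and sum of their square roots. Cauchy–Schwarz gives
$$
|W(u)-W(u')|\le C|u-u'|^{b/2}(\nu(u)+\nu(u')).
$$
Since $\mathbb E[|U|(\nu(U)+\nu(U'))]\le2\sigma$, the quantity (4) is at most $C\sigma B^{b/2}$.

Under Assumption 3.2, put $\psi_u=q^{1/4}(\cdot-\theta u)$. Then $\|\psi_u\|_{L^4}=1$ and $\|\psi_u-\psi_{u'}\|_{L^4}\le C|u-u'|$. For real $x,y$,
$$
|x^4-y^4-4y^3(x-y)|=(x-y)^2(x^2+2xy+3y^2)\le4(x-y)^2(x^2+y^2).
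$$
Apply this to $\psi_u,\psi_{u'}$ and integrate against $|w|$. Since $\|w\psi_u^2\|_{L^2}=\nu(u)$, Hölder's inequality gives
$$
|W(u)-W(u')|\le C|u-u'|\,\nu(u')+C|u-u'|^2(\nu(u)+\nu(u')).
$$
By independence, $\mathbb E[|U|(|U|+|U'|)\nu(U')]\le2\sigma^2$. The first term thus contributes at most $C\sigma^2$ to (4). The second contributes at most $C\sigma B^2$. ∎

**Lemma B.3.** *Let $Z:\mathbb R^n\to\mathbb R$ be 1-Lipschitz for $|\cdot|_L$. Let $\mathbf U$ be independent of $\boldsymbol\epsilon$, with i.i.d. coordinates as in Lemma B.2, and let $D$ be the bound in that lemma. For $\tau\ge1$, with probability at least $1-4e^{-\tau}$,*
$$
|Z(\boldsymbol\epsilon+\mathbf U)-Z(\boldsymbol\epsilon)|\le\frac{2D}\mu+4B\sqrt\tau,\qquad\|\mathbf U\|_2^2\le2n\sigma^2+B^2\tau.
$$

*Proof.* Mollification preserves the Lipschitz constant and converges uniformly, so we may assume $Z\in C^1$. Then $|\langle\nabla Z,z\rangle|\le|z|_L$, and in particular $\|\nabla Z\|_2\le1$.

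Let $r_\theta=\boldsymbol\epsilon+\theta\mathbf U$ and $M_\theta=\mathbb E[\mathbf U\mid r_\theta]$. We have
$$
Z(r_1)-Z(r_0)=\int_0^1\langle\nabla Z(r_\theta),\mathbf U-M_\theta\rangle\,d\theta+\int_0^1\langle\nabla Z(r_\theta),M_\theta\rangle\,d\theta=:E_1+E_2.
$$
Given $r_\theta$, the gradient is fixed and the coordinates of $\mathbf U$ remain independent in $[-B,B]$. Hoeffding's lemma and Jensen's inequality in $\theta$ give $\mathbb Ee^{zE_1}\le e^{z^2B^2/2}$ for all real $z$. Hence $|E_1|\le B\sqrt{2\tau}$ except with probability $2e^{-\tau}$.

The coordinates of $M_\theta$ are independent, bounded by $B$, and have second moment at most $D^2$. Using $e^z\le1+2z$ on $[0,1]$ and Jensen's inequality again,
$$
\mathbb E\exp\Big(B^{-2}\int_0^1\|M_\theta\|_2^2\,d\theta\Big)\le\exp(2nD^2/B^2).
$$
Except with probability $e^{-\tau}$, the integral is at most $2nD^2+B^2\tau$. In that case
$$
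|E_2|\le\int_0^1|M_\theta|_L\,d\theta\le B+\sqrt2D/\mu+B\sqrt\tau.
$$
This proves the first bound. The same exponential moment calculation for $\|\mathbf U\|_2^2$ proves the second. ∎

*Proof of Theorem 3.4.* Put $\eta=\gamma\mu^{1/(a+\omega)}$, where $\gamma\in(0,1)$ will be a small constant. We take $c\le\gamma^2$, so that $\kappa_k\le\eta^2$. Since $1\le a+\omega\le3$,
$$
\gamma\mu\le\eta\le\mu^{1/3}\le n^{-1/12}.
$$
We take $n_0$ large enough that $\eta^{1/4}\le\gamma^2$. The constants $C$ below do not depend on $\gamma$.

**Step 1: minimize over the other components.** Fix $j\le s$. Condition on all other columns, and assume the event of Lemma B.1. Define
$$
\Gamma_j(z)=\inf\Big\{\sum_{l\ne j}N_l(g_l):\ \sum_{l\ne j}g_l(\mathbf x_l)=z\Big\},
$$
$$
Z_j(r)=\inf_{z\in\mathbb R^n}\Big\{\frac{F(z)}\lambda+\Gamma_j\Big(r+\sum_{l\ne j}f_l^*(\mathbf x_l)-z\Big)\Big\}.
$$
The function $\Gamma_j$ is symmetric, subadditive and at most $C_1|\cdot|_L$. Hence $Z_j$ is finite and $C_1$-Lipschitz for $|\cdot|_L$. It does not depend on $(\mathbf x_j,\boldsymbol\epsilon)$. It is measurable in the other columns, since the infimum can be taken over a countable dense subset of the epigraph of $F$.

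Let $g=\hat f_j$ be a component of a global minimizer. Comparing that minimizer with all functions whose $j$th component is zero gives
$$
N_j(g)\le Z_j\big(\boldsymbol\epsilon+f_j^*(\mathbf x_j)\big)-Z_j\big(\boldsymbol\epsilon+(f_j^*-g)(\mathbf x_j)\big).\tag{5}
$$

**Step 2: a uniform bound.** For integers $l\ge0$, let
$$
\mathcal U_l=\{u\in\mathcal H:\|u\|\le\eta,\ \|u\|_K\le2^l\}.
$$
By (A1), these functions are bounded by
$$
B_l=C\eta^{1-1/(2m)}2^{l/(2m)}\le C\eta^{3/4}2^{l/4}.
$$
Under either noise assumption, Lemma B.2 then gives $D\le C\eta^a2^l$.

By (A2), $\mathcal U_l$ has an internal sup-norm net $\mathcal N_l$ of radius $\eta^22^l$ with $\log|\mathcal N_l|\le C/\eta$. Apply Lemma B.3 to $Z_j/C_1$ and every net point, with
$$
\tau_l=\log|\mathcal N_l|+l+2/\eta.
$$
The total failure probability over all $l$ is at most $7e^{-2/\eta}$.

We have $B_l\sqrt{\tau_l}\le C\eta^{1/4}2^l$. Moreover, $\eta^{1/4}\le\gamma^2\le\eta^a/\mu$ and $\eta^{1/4}/\sqrt n\le\gamma\mu\le\eta$. Moving to the nearest net point changes $Z_j$ by at most $C_1\eta^22^l/\mu$, and changes the empirical norm by at most $\eta^22^l$. Consequently, all $u\in\mathcal H$ with $\|u\|\le\eta$ satisfy
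$$
\begin{aligned}
|Z_j(\boldsymbol\epsilon+u(\mathbf x_j))-Z_j(\boldsymbol\epsilon)|&\le C\mu^{-1}\eta^a\max\{1,\|u\|_K\},\\
\|u\|_n&\le C\eta\max\{1,\|u\|_K\}.
\end{aligned}\tag{6}
$$
The event of Lemma B.1 and the bounds (6) for all $j\le s$ fail with probability at most $e^{-n}+7ne^{-2/\eta}\le\exp(-n^{1/12})$. The rest of the proof is deterministic.

**Step 3: no component is accurate.** Suppose that $\|g-f_j^*\|\le\sqrt{\kappa_k}/2$, and put $R=\|g\|_K$. Then $\langle g,\phi_k\rangle\ge\sqrt{\kappa_k}/2$, so $R\ge1/2$.

Both $f_j^*$ and $f_j^*-g$ have $L^2$ norm at most $\eta$ and RKHS norm at most $3R$. By (5) and (6),
$$
N_j(g)\le C\mu^{-1}\eta^aR,\qquad\|g\|_n\le C\eta R.
$$
If $\omega=0$, then $N_j(g)=R$. If $\omega=1$, every representation $g=\sum_i\alpha_iK(x_{ij},\cdot)$ satisfies
$$
R^2=\sum_i\alpha_ig(x_{ij})\le\sqrt n\,\|\alpha\|_2\|g\|_n.
$$
In both cases $N_j(g)\ge R/(C\eta^\omega)$. Hence
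$$
1\le C\eta^{a+\omega}/\mu=C\gamma^{a+\omega}\le C\gamma,
$$
which is false for small $\gamma$. This proves the componentwise claim.

**Step 4: the truncated error.** Let $\Delta_j=\hat f_j-f_j^*$. We first show that, for every $j\le s$ and every constant $z$,
$$
\mathbb E\min\{(\Delta_j(X_j)-z)^2,1\}\ge c\kappa_k.\tag{7}
$$
Put $w=\Delta_j-z$ and $B=\|w\|_\infty$. If $B\le1$, then (7) follows from Step 3 and centering.

If $B>1$, then $|z|=|\int w|\le B$, so $\|g\|_\infty\le3B$. By (5) and the Lipschitz property,
$$
\|g\|_K\le N_j(g)\le C_1\|g\|_\infty/\mu.
$$
Thus $\|w''\|\le CB/\mu$. Every interval of length $\ell=\mu^{2/3}$ contains a point where $|w'|\le2B/\ell$. Therefore
$$
\|w'\|_\infty\le2B/\ell+\sqrt\ell\,\|w''\|\le CB/\ell.
$$
It follows that $|w|\ge1/2$ on an interval of length $c\ell\ge c\kappa_k$. This proves (7).

Finally, let $X'$ be an independent copy of $X$. The variables $\xi_j=\Delta_j(X_j)-\Delta_j(X_j')$, $j\le p$, are independent and symmetric. Applying Paley–Zygmund conditionally on their absolute values gives
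$$
4d(\hat f)^2\ge\mathbb E\min\Big\{\Big(\sum_j\xi_j\Big)^2,1\Big\}\ge c\,\mathbb E\min\Big\{\sum_j\xi_j^2,1\Big\}\ge c\Big(1-\prod_{j\le s}\mathbb Ee^{-\xi_j^2}\Big).
$$
By (7), each factor is at most $1-c\kappa_k$. Hence $d(\hat f)^2\ge c\min\{1,s\kappa_k\}$. ∎

## C. Proof of Theorem 3.6

**Proof sketch:** We compare $\hat f$ with a spectral truncation of $f^*$. The penalty absorbs the empirical process, as in the usual slow-rate argument for norm penalties.

Write $\bar\mu=\sqrt{\log p/n}$ and $\|\Delta\|_{1,K}=\sum_j\|\Delta_j\|_K$.

**Lemma C.1.** *Let $f^*\in\mathcal F_s$ and $\kappa>0$. If $\omega=1$, assume $\kappa\ge\bar\mu$. With probability at least $1-1/p$ over the inputs, there is an additive $f^\circ$, supported on the active variables, whose components satisfy*
$$
N_j(f_j^\circ)\le\kappa^{-\omega/2},\qquad\|f_j^\circ-f_j^*\|^2\le C\kappa,\qquad\|f_j^\circ-f_j^*\|_K\le1.
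$$

*Proof.* For $\omega=0$, take $f^\circ=f^*$. For $\omega=1$, consider the operator
$$
T_j=n^{-1}\sum_iK(x_{ij},\cdot)\otimes K(x_{ij},\cdot)
$$
on $\mathcal H$. Let $f_j^\circ$ be the projection of $f_j^*$ onto the eigenspaces with eigenvalues above $\kappa$. The remainder has RKHS norm at most $1$ and squared empirical norm at most $\kappa$.

Let $v=T_j^{-1}f_j^\circ$, with the inverse taken on those eigenspaces. Then $f_j^\circ=n^{-1}\sum_iv(x_{ij})K(x_{ij},\cdot)$, so
$$
N_j(f_j^\circ)^2\le\|v\|_n^2=\langle v,T_jv\rangle_K\le1/\kappa.
$$

The Hilbert–Schmidt norm of $T_j-\mathbb ET_j$ has mean at most $n^{-1/2}$ and bounded differences $2/n$. With probability at least $1-1/p$, it is at most $C\bar\mu$ for all $j$. On this event, $\|u\|^2\le\|u\|_n^2+C\bar\mu\|u\|_K^2$ for all $u\in\mathcal H$. Apply this to the remainder. ∎

**Lemma C.2.** *Let $\pi\in\mathbb R^n$ be deterministic. Let $\zeta_1,\dots,\zeta_n$ be independent of each other and of the inputs. Suppose that $\chi(\zeta,\cdot):\mathbb R\to[0,3]$ is $A$-Lipschitz for every $\zeta$. With probability at least $1-1/p$, all additive $\Delta$ satisfy*
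$$
\Big|\sum_i\pi_i\{\chi(\zeta_i,\Delta(x_i))-\mathbb E\chi(\zeta_i,\Delta(x_i))\}\Big|\le C\|\pi\|_2\sqrt{\log p}\,(1+A\|\Delta\|_{1,K}).
$$

*Proof.* Let $\sigma_i$ be independent random signs. Given the inputs, $\|\sum_i\sigma_i\pi_iK(x_{ij},\cdot)\|_K$ has mean at most $\|\pi\|_2$ and bounded differences $2|\pi_i|$. Thus
$$
\max_j\Big\|\sum_i\sigma_i\pi_iK(x_{ij},\cdot)\Big\|_K\le C\|\pi\|_2\sqrt{\log p},\tag{8}
$$
both in expectation and with probability at least $1-1/p$.

By symmetrization and contraction, the expected supremum of the deviation over $A\|\Delta\|_{1,K}\le2^l$ is at most $C2^l\|\pi\|_2\sqrt{\log p}$. McDiarmid's inequality adds at most $C\|\pi\|_2\sqrt{l+\log p}$, except with probability $2^{-l-1}/p$. Sum over $l\ge0$. ∎

*Proof of Theorem 3.6.* Set $\kappa=\bar\mu^{2/(2+\omega)}$. Since $d\le1$, we may assume that $s\kappa$ is below a small constant. Then $\bar\mu\le\kappa$ and $\bar\mu\kappa^{-\omega/2}=\kappa$. Take $f^\circ$ from Lemma C.1.

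Let $G_n(f)=n^{-1}\sum_ie^{t(y_i-f(x_i))^2}$, let $G(f)$ be its population version, and put $G^*=G(f^*)$. Lemma C.2 gives
$$
|G_n(f)-G(f)|\le C\bar\mu(1+\|f-f^*\|_{1,K}).
$$
The function $u\mapsto\mathbb Ee^{t(\epsilon-u)^2}$ is maximized at zero and has second derivative at least $-2|t|$. Together with (2), this yields
$$
G_n(f^\circ)\ge G^*-Cs\kappa\ge G^*/2,\qquad G_n(\hat f)\le G^*-c_td(\hat f)^2+C\bar\mu(s+N(\hat f)).
$$
Optimality of $\hat f$ and $\log z\le z-1$ give
$$
|t|\lambda\,G_n(f^\circ)\,(N(\hat f)-N(f^\circ))\le G_n(\hat f)-G_n(f^\circ).
$$
Since $G_n(f^\circ)\le1$, we obtain
$$
c_td(\hat f)^2+\big(\tfrac12G^*|t|\lambda-C\bar\mu\big)N(\hat f)\le Cs\kappa+|t|\lambda s\kappa^{-\omega/2}.
$$
For large $C_\lambda$, the coefficient of $N(\hat f)$ is nonnegative. The right side is $O(s\kappa)$. ∎

## D. Proof of Theorem 3.8

**Proof sketch:** A large positive tilt puts its weight on observations near the noise edges. Their effective number is at least of order $nh^b$, and they detect errors of size $h$. Jensen's inequality first controls the penalty. A bounded minorant of the exponential then controls the error.

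*Proof.* Since $K$ is smooth, for large $n$ all $u\in\mathcal H$ satisfy
$$
\|u\|_\infty\le n^\delta\|u\|+n^{-2}\|u\|_K.\tag{9}
$$
To see this, apply (A1) with $m>3/(2\delta)$, treating $\|u\|\ge n^{-3}\|u\|_K$ and the opposite case separately.

**Step 1: the weights.** Let $\pi_i=e^{t\epsilon_i^2}/\sum_le^{t\epsilon_l^2}$ and $\nu=\sqrt{\log p/(nh^b)}$. We have $nh^b\ge\sqrt n$. By (3) and a binomial tail bound, with probability at least $1-e^{-c\sqrt n}$,
$$
\sum_ie^{t(\epsilon_i^2-1)}\ge e^{-2}\,\#\{i:|\epsilon_i|\ge1-h\}\ge cnh^b.
$$
On this event $\|\pi\|_2^2\le\max_i\pi_i\le C/(nh^b)$. Since $t$ is a positive power of $n$, the observations with $|\epsilon_i|<1/2$ have total weight at most $1/2$ for large $n$.

Condition on such values of $(|\epsilon_i|)_i$. The weights are now deterministic, and the signs of the errors are independent and uniform. For $\Delta=f-f^*$,
$$
F_t(\mathbf y-f(\mathbf x))-F_t(\boldsymbol\epsilon)=h\log\sum_i\pi_ie^{t(\Delta(x_i)^2-2\epsilon_i\Delta(x_i))}\ge h\log S(\Delta),\tag{10}
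$$
where $S(\Delta)=\sum_i\pi_ie^{-2t\epsilon_i\Delta(x_i)}$.

**Step 2: the comparator.** Apply Lemma C.1 with $\kappa=h^2n^{-8\delta}$. If $\omega=1$, then $\kappa\ge n^{8\delta-1/2}\ge\bar\mu$, as required. By (9), $\|f^\circ-f^*\|_\infty\le Chn^{-3\delta}$. Also,
$$
\frac{\nu\kappa^{-\omega/2}}h=\sqrt{\log p}\;n^{-8\delta(1+b/2+\omega)+4\delta\omega}\le n^{-3\delta}.
$$
At $f^\circ$, the left side of (10) is at most $3\|f^\circ-f^*\|_\infty$. From now on, let $\Delta=\hat f-f^*$. Optimality gives
$$
h\log S(\Delta)+\lambda N(\hat f)\le Chn^{-3\delta}.\tag{11}
$$

**Step 3: the penalty.** Use Jensen's inequality, and then (8) with weights $\pi_i|\epsilon_i|$. With probability at least $1-1/p$,
$$
h\log S(\Delta)\ge-2\sum_i\pi_i\epsilon_i\Delta(x_i)\ge-C_2\nu(N(\hat f)+s).
$$
Take $C_\lambda\ge2C_2$. Then (11) implies
$$
t\nu\|\Delta\|_{1,K}\le Cn^{-3\delta},\qquad S(\Delta)\le1+Cn^{-3\delta}.\tag{12}
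$$
In particular, $\|\Delta\|_{1,K}\le n$ for large $n$.

**Step 4: the error.** The function $\chi(\zeta,u)=\min\{e^{-2t\zeta u},e\}$ is $2et$-Lipschitz in $u$ when $|\zeta|\le1$. It satisfies
$$
\tfrac12\{\chi(\zeta,u)+\chi(-\zeta,u)\}\ge1+\tfrac13\min\{4t^2\zeta^2u^2,1\}.
$$
By Lemma C.2 and Step 1, with probability at least $1-1/p$,
$$
S(\Delta)\ge1+\tfrac16\mathbb E_X\min\{t^2\Delta^2,1\}-C\nu(1+t\|\Delta\|_{1,K}).
$$
Combining this with (12) gives
$$
\mathbb E_X\min\{t^2\Delta^2,1\}\le Cn^{-3\delta}.\tag{13}
$$

Suppose that $\|\Delta\|>h$. By (9), $\|\Delta_j\|_\infty\le2n^\delta\|\Delta\|$ for every $j$. Independence and centering give
$$
\mathbb E_X\Delta^4\le3\|\Delta\|^4+\sum_j\mathbb E_X\Delta_j^4\le7n^{2\delta}\|\Delta\|^4.
$$
Paley–Zygmund yields $\mathbb P_X(|\Delta|\ge h/2)\ge cn^{-2\delta}$. This contradicts (13) for large $n$. The total failure probability is at most $3/p+e^{-c\sqrt n}\le4/n$. ∎

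## E. Proofs of the Corollaries

**Lower bounds.** In Theorem 3.4, choose the smallest admissible $k$. If there are no spectral gaps, then $\kappa_k$ is comparable to the threshold for large $n$. Hence
$$
\mathcal R_\omega\gtrsim\min\Big\{1,\ s\Big(\frac{\log(p/n)}n\Big)^{1/(a+\omega)}\Big\}.\tag{14}
$$
Corollary 3.5 is the case $a=\omega=s=1$, together with $\mathcal F_1\subset\mathcal F_s$.

**Corollary 3.7.** Take $a=2$ in (14), and note that $\log(p/n)\asymp\log p$ when $p\ge n^\rho$. Theorem 3.6 gives the upper bound. Its failure event contributes at most $2/p$ to the risk.

We also verify the two stated examples of (2). For $\epsilon\sim\mathcal N(0,\sigma^2)$,
$$
\mathbb Ee^{t(\epsilon-u)^2}=\mathbb Ee^{t\epsilon^2}\cdot\exp\Big(-\frac{|t|u^2}{1+2|t|\sigma^2}\Big).
$$
For symmetric $\epsilon$ in $[-1,1]$,
$$
\mathbb Ee^{t(\epsilon-u)^2}=e^{tu^2}\,\mathbb E[e^{t\epsilon^2}\cosh(2tu\epsilon)]\le e^{-(|t|-2t^2)u^2}\,\mathbb Ee^{t\epsilon^2}.
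$$

**Corollary 3.9.** A random sign satisfies Assumption 3.3 and (3) with $b=0$. For the density proportional to $(1-u^2)^{b-1}$, direct integration gives (3).

To check Assumption 3.3 for this density, consider a shift by $u$ with $|u|\le1/4$. The points within $2|u|$ of either endpoint have mass $O(|u|^b)$ under both laws. Elsewhere, the mean value theorem bounds the squared Hellinger contribution by
$$
Cu^2\int_{|u|}^1z^{b-3}\,dz=O(|u|^b),
$$
since $b<2$. Larger shifts are covered by the boundedness of the Hellinger distance.

Because $K$ is smooth, (14) holds for every $m$. Letting $m\to\infty$ gives the lower bound $n^{-2/(2+b+2\omega)-o(1)}$. Theorem 3.8 gives $\mathcal R_\omega^{\rm tilt}\le h^2+4/n$ for every small $\delta>0$. Letting $\delta\to0$ gives the matching exponent. ∎
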